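# ON THE FUNCTIONAL ESTIMATION OF TRANSIENT DIFFUSION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric estimation of the drift $\mu$ of a multivariate diffusion usually rests on recurrence of the whole system, which already fails for three-dimensional Brownian motion. We determine how much recurrence is needed when the drift is a sum of terms, each involving a group of the variables. The coefficients are bounded and Lipschitz, the diffusion matrix $a$ is uniformly elliptic, and one path is sampled at increasing frequency over an increasing span. Consider a component of $a^{-1}\mu$ whose own variable enters at most one term. We prove that recurrence of each group, taken separately, is necessary and sufficient for its consistent estimation. Nothing else is assumed about the long-run behavior of the system or the form of its other equations.

Under two-sided Gaussian bounds on the transition density, we treat $\mu$ itself, with no restriction on the own variable, and find three regimes. Three-way interactions cannot be estimated consistently. Pairwise interactions can be, though no faster than logarithmically. Additive drifts of Hölder smoothness $\beta\ge1$, sampled at step at most $1/T$, are estimated in every dimension at the scalar minimax rate $T^{-\beta/(4\beta+2)}$, with an oracle central limit theorem.

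*Keywords:* Transience, Multivariate diffusion processes, Additive models, Incidental parameters, Doob transform, Double curse of dimensionality.

## 1 Introduction

Bandi and Phillips (2003) showed that recurrence can replace stationarity in the nonparametric estimation of a scalar diffusion. Bandi and Moloche (2008), BM henceforth, carried this program to systems and found a "double curse of dimensionality." A higher dimension shrinks the kernel window, and it also reduces the time that a nonstationary process spends near any point.

The second effect is severe. For Brownian motion, the time spent near a point up to $T$ is of order $\sqrt T$ on the line, of order $\log T$ in the plane, and bounded in higher dimensions. BM (footnote 3) regard recurrence as necessary for identification of the drift, and for an unrestricted drift it is (see also Dalalyan (2005, Section 4.3)). A theory designed for persistent series thus excludes a system of three random walks.

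The classical remedy for the first curse is to write the unknown function as a sum of functions of few variables (Stone (1985)). This paper asks what that remedy does to the second curse. Is it enough that the variables in each term be recurrent?

There are two obstacles. First, when one variable returns to a given level, the others may be somewhere they have never been. Every visit then brings a new nuisance function, as in Neyman and Scott (1948). Second, the unknown drift generates the design, as in dynamic panels (Nickell (1981)). Together these can defeat any argument based on separate visits. Started at zero, the diffusion with drift $\tanh x$ has exactly the law of a Brownian motion whose drift, $+1$ or $-1$, is chosen by a fair coin. Independent repetitions cannot distinguish this nonlinear effect from a nuisance constant that changes between repetitions.

Our main result (Theorems 3 and 4) is that the answer is nevertheless positive. Let the coefficients be bounded, Lipschitz and uniformly elliptic. Suppose the $g$-th component of $a^{-1}\mu$ is a sum of terms, at most one of which involves $x^g$. Then it can be estimated consistently whenever the variables of each term are recurrent, and this condition is necessary. In particular, when $a$ is constant, an additive drift is identified exactly when each coordinate is recurrent. The system may be transient, and no growth rate of occupation times is required.

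The proof has two parts. We first show that any continuous feature of the coefficients which is unchanged by Doob transforms has an almost unbiased estimator based on a single visit. The terms not involving $x^g$ turn out to be such features. We then use late observations to learn those terms at the places visited early, and return to the early observations to estimate the remaining term.

Our second result concerns rates for systems whose transition density obeys two-sided Gaussian bounds. These systems are transient when $d\ge3$. For an additive drift of smoothness $\beta\ge1$ and a sampling step of at most $1/T$, we give an explicit estimator which is asymptotically equivalent to an oracle that estimates each component knowing all the others (Theorem 5). Both curses disappear, with no logarithmic loss. For $\beta=2$ the error is of order $T^{-1/5}$ in every dimension. The unrestricted kernel estimator has error of order $(\log T)^{-1/3}$ for planar Brownian motion and is inconsistent in higher dimensions. Theorem 6 shows that a single pairwise interaction already rules out polynomial rates.

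Previous work on drift estimation from one path assumes ergodicity (e.g., Dalalyan and Reiß (2007)) or recurrence of the full state (BM, Löcherbach and Loukianova (2008), Loukianova and Loukianov (2008)). The idea of using additivity against the nonstationary curse is due to Schienle (2011). She studies additive regression and requires all *pairs* of regressors to be Harris recurrent, with regular variation. Chang et al. (2001) treat parametric additive models with integrated regressors, and Dong and Linton (2018) a nonparametric model with a trend, a stationary regressor and an integrated one. In the additive case we need recurrence only of single coordinates, and the function being estimated drives the regressors.

Several tools are borrowed. Averaging over an unknown distribution of nuisance parameters goes back to Kiefer and Wolfowitz (1956). The relation between bridges and Doob transforms, and the $\tanh$ example, are in Benjamini and Lee (1997) and Fitzsimmons (1998). Adelman and Enriquez (2004) use returns to a site to recover the law of an i.i.d. random environment from one walk. Two-step additive estimators of the kind in Theorem 5 were developed for independent or stationary data by Linton (1997), Horowitz and Mammen (2004), and Wang and Yang (2007).

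Section 2 describes the model and the estimators, and Section 3 the recurrence conditions. Section 4 contains two preliminary theorems. Section 5 gives the limit theory and Section 6 concludes. Proofs are in the Appendix. The symbol $\Rightarrow$ denotes weak convergence, and $x^S$ is the subvector of $x$ indexed by $S\subset\{1,\dots,d\}$.

## 2 The model and the estimators

Let $d\ge2$ and

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad a=\sigma\sigma',\qquad \nu=a^{-1}\mu, \tag{1}$$

with $X_0\in\mathbb R^d$ fixed. Both $\mu$ and $a$ are unknown. We observe $X_{k\Delta}$ for $k\Delta\le T$, where $T\to\infty$ and $\Delta\to0$. Write $\bar X_t=X_{\Delta\lfloor t/\Delta\rfloor}$, so that integrals of functions of $\bar X_t$ against $dt$ or $dX_t$ are sums over the sample.

A *pattern* $\mathcal H$ is a known, nonempty family of subsets of $\{1,\dots,d\}$, called *groups*. A function $\Phi$ has pattern $\mathcal H$ if

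$$\Phi(x)=\sum_{S\in\mathcal H}\varphi_S(x^S).$$

The additive model has the singletons as groups. The model of BM has the single group $\{1,\dots,d\}$.

We use two estimators. The first applies to general patterns. It averages statistics of pieces of the path, and is constructed in the proof of Theorem 3.

The second applies to an additive equation $\mu^g(y)=\sum_jf_j(y^j)$ of smoothness $\beta\ge1$. For this estimator, $T$ and $1/\Delta$ are integers with $\Delta\le1/T$. Place the origin at the point $x$ of interest and set

$$\ell=\lceil\beta\rceil-1,\qquad h_*=T^{-1/(4\beta+2)},\qquad \omega=e^{\sqrt{\log T}},$$

$$r=\lceil\sqrt T/\omega\rceil,\qquad b=\frac{r}{\lceil r/(h_*\omega^4)\rceil},\qquad K=\lceil\log^4T\rceil .$$

Cut each axis into *cells* $[(n-\frac12)r,(n+\frac12)r)$, $n\in\mathbb Z$, and each cell into *fine intervals* of length $b$. A *box* is a product of $d$ cells, called its *sides*. Let $\mathcal P$ be the space of functions $\varphi=\sum_j\varphi_j(y^j)$ in which each $\varphi_j$ is a polynomial of degree at most $\ell$ on each fine interval. Put

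$$Q(\varphi)=\int_0^T\varphi(\bar X_t)^2dt.$$

*Pilot.* Let $\sum_j\hat f_j$ minimize $Q(\varphi)-2\int_0^T\varphi(\bar X_t)\,dX^g_t$ over the $\varphi\in\mathcal P$ with $\max_j\|\varphi_j\|_\infty\le\log T$.

*Trimming.* Call $[nr^2,(n+1)r^2]$ a *stretch*. It is *regular* if $|X_{(n+1)r^2}-X_{nr^2}|\le r$. Its sides are those of the box containing $X_{nr^2}$. The *core* at time $t$ is the largest set of cells with the following property: each of them is a side of at least $K$ regular stretches which are complete by time $t$ and have all their sides in the set. This is the hypergraph form of the $K$-core of Seidman (1983), and it increases with $t$. Let $\chi_t=1$ if all sides of the box containing $\bar X_t$ are in the core at time $t$, and $\chi_t=0$ otherwise.

*Smoothing.* With a kernel $\kappa$, a bandwidth $h$ and $q(y)=(1,y,\dots,y^\ell)'$, define the local polynomial weights

$$W_j=\frac1h\int_0^T\chi_t\,(\kappa qq')(\bar X^j_t/h)\,dt,\qquad w_{j,t}=\frac{\chi_t}{h}\,q(0)'W_j^{-1}(\kappa q)(\bar X^j_t/h),$$

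with $w_j=0$ if $W_j$ is singular. The estimator and its squared standard error are

$$\hat\mu^g(x)=\sum_{j=1}^d\int_0^Tw_{j,t}\Big(dX^g_t-\sum_{i\ne j}\hat f_i(\bar X^i_t)\,dt\Big), \tag{2}$$

$$\hat s_T^2=\sum_{k\Delta<T}\Big(\sum_jw_{j,k\Delta}\Big)^2\big(X^g_{(k+1)\Delta}-X^g_{k\Delta}\big)^2.$$

The *oracle* $\hat\mu^g_\circ(x)$ is (2) with $\chi\equiv1$ and the true $f_i$ in place of $\hat f_i$.

## 3 Recurrence of subsystems

Write $p_t(z,y)$ for the transition density and $P_t$ for the semigroup.

**Assumption 1** *For some finite $M$, which need not be known:*

(a) *$|\mu|\le M$, $M^{-1}I\le a\le MI$, and $\mu$ and $a$ are $M$-Lipschitz.*

(b) *(Gaussian bounds) For all $t>0$ and all $z,y$,*

$$M^{-1}t^{-d/2}e^{-M|y-z|^2/t}\le p_t(z,y)\le Mt^{-d/2}e^{-|y-z|^2/(Mt)}.$$

Part (a) is always in force. Part (b) is used only where stated. Let $\mathcal C(M)$ be the set of pairs $e=(\mu,a)$ satisfying (a). It is translation invariant, and compact under locally uniform convergence.

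Let $\mathcal R_S$ be the event that $X^S$ spends an infinite time in every nonempty open subset of $\mathbb R^S$. For $S=\emptyset$ it is the sure event. Put

$$\mathcal R=\bigcap_{S\in\mathcal H}\mathcal R_S .$$

The subvector $X^S$ need not be Markov, and $\mathcal R$ need not have probability zero or one.

For illustration, take $a=I$ and the additive drift

$$\mu(y)=\big(\tfrac12\tanh y^1-\tanh y^2,\ \tanh y^1+\tfrac12\tanh y^2\big).$$

Its flow spirals outward geometrically. Each coordinate keeps returning to zero, and at each return the other coordinate is at a new level. This is the kind of behavior that our main theorem must accommodate.

Assumption 1(b) holds for every generator $\frac12\operatorname{div}(A\nabla)$ in which $A$ is bounded and has a uniformly positive definite symmetric part (Aronson (1968), Osada (1987)). If $A(y)=\sum_jA_j(y^j)$, the drift is additive. An example is $a=I$ and $\mu^i(y)=\sum_{j\ne i}f_{ij}(y^j)$, for arbitrary bounded Lipschitz $f_{ij}$ with bounded primitives. Here every variable may feed back on every other.

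## 4 Preliminaries about transient paths

The first theorem concerns what can be learned from a place that is visited once. Call $e$ and $\tilde e$ *Doob equivalent* if, for some positive continuous $u$,

$$\tilde p_t(z,y)=p_t(z,y)\,u(y)/u(z)\qquad\text{for all }t,z,y.$$

A function on a set $\mathcal E\subset\mathcal C(M)$ is *invariant* if it takes equal values at Doob equivalent members of $\mathcal E$.

**Theorem 1 (Estimation from a single visit)** *Let $\mathcal E\subset\mathcal C(M)$ be compact, and let*

$$\theta(e)=\theta_0(e)+\sum_{j=1}^d\theta_j(e)\,\mu^j(0),$$

*where $\theta_0,\dots,\theta_d$ are continuous and invariant on $\mathcal E$. For every $\varepsilon>0$ there are times $t_1<\dots<t_m$ and a bounded Lipschitz function $\Psi$ such that, for the process started at $0$,*

$$\sup_{e\in\mathcal E}\big|\mathbf E^e_0\Psi(X_{t_1},\dots,X_{t_m})-\theta(e)\big|\le\varepsilon .$$

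**Theorem 2 (Additive functions along a path)** *Let Assumption 1(a)–(b) hold, with the sampling scheme and grids of the second estimator. With probability tending to one, the following holds for all $\varphi\in\mathcal P$ and all boxes $\mathcal B$ that contain an observation and have their sides in the core at time $T$:*

$$\frac1{r^d}\int_{\mathcal B}\varphi(y)^2dy\le C\log^4T\ \frac{Q(\varphi)}{r^2}. \tag{3}$$

*The constant depends only on $d$, $M$ and $\beta$.*

**Remark 1** The statistic in Theorem 1 is very noisy. Its value lies in the uniformity of its bias, which allows it to be averaged over visits with entirely different coefficients.

**Remark 2 (Invariance cannot be dropped)** The function $e\mapsto\mu^1(v)$ does not satisfy the conclusion of Theorem 1 on $\mathcal C(M)$ when $v^1\ne0$. With $a=I$ and drift $(\tanh y^1,0,\dots,0)$, the density of the path with respect to Wiener measure is $e^{-t/2}\cosh X^1_t$. This is the average of the densities for the drifts $(\pm1,0,\dots,0)$. Every expectation is averaged in the same way, whereas $\tanh v^1\neq0$.

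**Remark 3** When $d\ge3$, the path comes close to only a vanishing fraction of a box. Theorem 2 says that an additive function which is small on the path is nonetheless small on the whole box.

## 5 Asymptotics

### 5.1 Identification

**Theorem 3 (Consistency)** *Let Assumption 1(a) hold, and let $\Phi$ have pattern $\mathcal H$. Consider any one of the following cases:*

(i) *$\Phi=\nu^g$, and $g$ belongs to at most one group;*

(ii) *$\Phi=\mu^g$, and Assumption 1(b) holds;*

(iii) *$\Phi$ is an entry of $a$.*

*There is an estimator $\hat\Phi$, depending only on the data, the target and $\mathcal H$, such that for all $R,\varepsilon>0$*

$$P\Big(\mathcal R\cap\Big\{\sup_{|x|\le R}|\hat\Phi(x)-\Phi(x)|>\varepsilon\Big\}\Big)\to0$$

*as $T\to\infty$ and $\Delta\to0$, at any relative speed. Moreover, under Assumption 1(b), $P(\mathcal R_S)=1$ if $|S|\le2$ and $P(\mathcal R_S)=0$ if $|S|\ge3$.*

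**Theorem 4 (Necessity)** *Let Assumption 1(a) hold, let $\nu^g$ have pattern $\mathcal H$, and suppose $P(\mathcal R)<1$. There is a second model satisfying Assumption 1(a), with the same $a$ and the same $\nu^i$ for $i\ne g$, in which $\tilde\nu^g\ne\nu^g$ also has pattern $\mathcal H$, such that no estimator of this component is consistent under both models. This remains true under continuous observation.*

**Remark 4 (The full system)** Let $a$ be constant and let $\mu(x)=\sum_Sf_S(x^S)$, where the groups partition the variables. Then $\nu$ has the same form, and each variable belongs to one group. Case (iii) with $\mathcal H=\{\emptyset\}$ supplies $a$. Theorems 3 and 4 therefore show that recurrence of every group is necessary and sufficient for estimating $\mu$. With one group this is the condition of BM. With singletons it is recurrence of each coordinate.

**Remark 5 (Interactions)** Under Gaussian bounds, case (ii) covers every drift with pairwise interactions, in every dimension. Case (i) needs no such bounds. It allows groups of any size, overlapping in any way outside the index $g$.

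**Remark 6 (Recurrence need not be verified)** Suppose $M$ is known. For given $R$ and $\varepsilon$, the proof provides a rule that either abstains or reports a band of half-width $\varepsilon$ on $\{|x|\le R\}$. The probability of reporting a wrong band is at most $\varepsilon$, for every $T$ and $\Delta$ and whether or not anything is recurrent. On $\mathcal R$ the rule eventually reports.

### 5.2 Rates and limiting distribution

**Assumption 2** *We have $\mu^g(y)=\sum_jf_j(y^j)$ and $\beta\ge1$. Each $f_j$ has bounded derivatives of orders $0,\dots,\ell$, and the last is Hölder of order $\beta-\ell$. The kernel is bounded, nonnegative, supported in $[-1,1]$ and bounded away from zero on $[-\frac12,\frac12]$. The numbers $T$ and $1/\Delta$ are integers, $\Delta\le1/T$, and $T^{-1/2}\le h\le h_*$.*

**Theorem 5 (Oracle property and limiting distribution)** *Under Assumptions 1(a)–(b) and 2, for every $x$,*

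$$\hat\mu^g(x)-\hat\mu^g_\circ(x)=o_p\big((h\sqrt T)^{-1/2}\big)$$

*and*

$$\frac{\hat\mu^g(x)-\mu^g(x)-\Gamma_T}{\hat s_T}\Rightarrow N(0,1),$$

*where*

$$\Gamma_T=\sum_j\int_0^Tw_{j,t}\big(f_j(\bar X^j_t)-f_j(x^j)\big)dt=O_p(h^\beta).$$

*Both $h\sqrt T\,\hat s_T^2$ and its reciprocal are $O_p(1)$. In particular, for $h=h_*$,*

$$\hat\mu^g(x)-\mu^g(x)=O_p\big(T^{-\beta/(4\beta+2)}\big).$$

*These statements are uniform over models with given $M$ and given bounds on the Hölder norms.*

**Theorem 6 (Lower bounds)** *Let $\beta\ge1$, and let $S$ have $n$ elements, including one different from $g$. Consider the models with $a=I$ that satisfy Assumption 1(a)–(b) with a fixed, sufficiently large $M$, and in which $\mu^g$ depends only on $x^S$ and has $\beta$-Hölder norm at most one. There is $c>0$ such that, for large $T$, every estimator $\tilde\mu$ based on the continuous record satisfies*

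$$\sup P\big(|\tilde\mu-\mu^g(x)|\ge c\rho_n(T)\big)\ge c,\qquad 
\rho_n(T)=\begin{cases}T^{-\beta/(4\beta+2)},&n=1,\\ (\log T)^{-\beta/(2\beta+2)},&n=2,\\ 1,&n\ge3,\end{cases}$$

*where the supremum is over these models.*

**Remark 7 (The two curses)** Theorems 5 and 6 identify the minimax rate for additive drifts under Gaussian bounds. Neither the exponent $\beta/(2\beta+1)$ nor the effective sample size $\sqrt T$ depends on $d$. No additive structure is required of $a$ or of the other equations.

**Remark 8 (Inference)** If $h=o(h_*)$, the bias is negligible and $\hat\mu^g(x)\pm1.96\,\hat s_T$ has asymptotic coverage $95\%$. We do not assume that the normalized occupation times converge in law, or that $X$ satisfies an invariance principle.

## 6 Conclusion

For the structured drifts considered here, the variables that must be recurrent are those that appear together in a term. Under Gaussian bounds, additivity also removes the effect of dimension on the rate.

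The results have limits. We assume bounded coefficients and uniform ellipticity, whereas BM allow linear growth and some degeneracy. The estimator of Theorem 3 relies on an approximation argument and comes with no rate. The estimator of Theorem 5 is explicit but uses $\beta$. We do not know whether Theorem 3(i) remains true when the own variable enters several terms and Gaussian bounds fail.

## 7 Appendix

The constants $c,C$ depend only on $d$ and $M$ and, where relevant, on $\beta$, the Hölder norms, the kernel and $|X_0-x|$. The symbol $\mathcal L$ denotes a factor of the form $C\log^CT$.

**Standard estimates** Under Assumption 1(a), the generator can be written in divergence form with bounded coefficients. By Aronson (1968), $p$ is positive, and it is locally bounded and locally Hölder in $(t,z,y)$ for $t>0$, uniformly over $\mathcal C(M)$. For some $\alpha\in(0,1)$ and $|y-y'|\le\sqrt t\le1$,

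$$|p_t(z,y)-p_t(z,y')|\le C\big(|y-y'|/\sqrt t\big)^\alpha\,t^{-d/2}e^{-|y-z|^2/(Ct)}. \tag{4}$$

The law of $X_t$ is weakly continuous in $e$. Hence, by the Arzelà–Ascoli theorem, $p^e_t(z,y)$ is jointly continuous in $(e,t,z,y)$. For bounded $\psi$, $P_t\psi$ solves the backward equation classically, and

$$\|\nabla P_t\psi\|_\infty\le Ct^{-1/2}\|\psi\|_\infty,\qquad t\le1 \tag{5}$$

(see Menozzi et al. (2021, Theorem 1.2)).

Let $A=\sum_{k<n}\psi(X_{kD})$ with $\psi\ge0$ and $\sup_z\mathbf E_zA\le\gamma$. Expanding the power and applying the Markov property gives Kac's inequality and a tail bound:

$$\mathbf E_zA^m\le m!\,\gamma^{m-1}\mathbf E_zA,\qquad P_z(A>\gamma y)\le2e^{-y/2}. \tag{6}$$

Now let Assumption 1(b) hold, with $\Delta\le1/T$, and let $u,v\ge T^{-1/2}$. Integrating the upper Gaussian bound shows the following, from any starting point. The expected time that $\bar X^j$ spends in an interval of length $u$ up to time $t\ge1$ is at most $Cu\sqrt t$. For $i\neq j$, the expected time that $(\bar X^i,\bar X^j)$ spends in a $u\times v$ rectangle up to $T$ is at most $Cuv\log T$. The same bound and the strong Markov property give $P_z(\sup_{s\le t}|X_s-z|>y)\le Ce^{-y^2/(Ct)}$.

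By (6) and union bounds, the following therefore hold on $[0,T]$, outside an event whose probability is smaller than any power of $1/T$.

- **(E1)** $|X_t|\le\sqrt T\log T$ and $|X_t-\bar X_t|\le T^{-1/2}\log T$. Also $|X_t-X_s|\le r$ whenever $|t-s|\le2r^2/\log^2T$.
- **(E2)** During any stretch, no coordinate of $\bar X$ spends more than $Cbr\log^2T$ in a fine interval.
- **(E3)** For $i\ne j$, the time with $|\bar X^j|\le h$ and $\bar X^i$ in any one fine interval is at most $Chb\log^3T$.

We also use the matrix Chernoff inequality (Tropp (2012, Theorem 1.1)). If $A_n$ are independent matrices of size $D$, with $0\le A_n\le LI$ and $\sum_n\mathbf EA_n\ge\lambda I$, then $\sum_nA_n\ge\frac\lambda2I$ with probability at least $1-De^{-\lambda/(8L)}$.

**Proof of Theorem 1** Call a function on $\mathcal E$ *attainable* if it satisfies the conclusion of the theorem. The attainable functions form a uniformly closed linear space. A *loop product* is a function

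$$\Pi(e)=\prod_{l=1}^mp^e_{t_l-t_{l-1}}(y_{l-1},y_l),\qquad t_0=0,\quad y_0=y_m=0,$$

with $\Pi=1$ for $m=0$.

Let $\varrho_\eta$ be a smooth probability density supported in the ball of radius $\eta$, and put $\Psi=\prod_l\varrho_\eta(X_{t_l}-y_l)$. By joint continuity and compactness, $\mathbf E^e_0\Psi\to\Pi(e)$ uniformly as $\eta\to0$. So $\Pi$ is attainable.

Let $\phi$ be smooth and compactly supported, with $\phi(y)=y^j$ near zero. By Itô's formula, $s^{-1}\mathbf E^e_z\phi(X_s-z)\to\mu^j(z)$ as $s\to0$, uniformly in $z$ and $e$. Multiply $\Psi$ by $s^{-1}\phi(X_{t_m+s}-X_{t_m})$. Since $\Psi$ is nonnegative, has bounded mean, and vanishes unless $|X_{t_m}|\le\eta$, the function $\Pi(e)\mu^j(0)$ is attainable as well.

Concatenating two loops multiplies their loop products. The linear span of the loop products is thus an algebra of continuous functions containing the constants. By the Stone–Weierstrass theorem, its closure contains every continuous function that agrees at any two points at which all loop products agree. It remains to show that two such points $e,\tilde e$ are Doob equivalent.

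Put $\gamma_t=\tilde p_t/p_t$ and $u(y)=\gamma_1(0,y)$. The loops $0\to y\to0$ and $0\to z\to y\to0$ give

$$u(y)\gamma_1(y,0)=1,\qquad u(z)\gamma_t(z,y)\gamma_1(y,0)=1.$$

Hence $\gamma_t(z,y)=u(y)/u(z)$. Each $\theta_j$ is therefore a uniform limit of linear combinations of loop products, and $\theta$ is attainable. ∎

**Proof of Theorem 2** For a cell $I$ on axis $j$, let $I^*$ be the union of $I$ and its two neighbors. Let $v_I(\varphi)$ be the variance of $\varphi_j$ under the uniform law on $I^*$. Let $v(\varphi)$ be the sum of $v_I(\varphi)$ over the core at time $T$. For a box $\mathcal B$, let $\mathcal B^*$ be the product of its enlarged sides.

Condition on $(X_{nr^2})_n$. This fixes the core and makes the stretches independent. Consider a completed regular stretch $n$ whose starting box $\mathcal B$ has all its sides in the core. Let $J$ and $J'$ be the second and fourth fifths of the stretch. Let $E_n$ be the event that the bound in (E2) holds over its first four fifths, for the fine intervals in the sides of $\mathcal B^*$. Define the quadratic form

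$$A_n(\varphi)=\frac{\mathbf 1_{E_n}}{r^4}\int_J\int_{J'}\big(\varphi(\bar X_s)-\varphi(\bar X_t)\big)^2\,\mathbf 1\{\bar X_s,\bar X_t\in\mathcal B^*\}\,dt\,ds .$$

A polynomial $\psi$ of degree at most $\ell$ satisfies $\sup\psi^2\le Cb^{-1}\int\psi^2$ on a fine interval. Centering each component on its enlarged side, we obtain

$$A_n\le C\log^2T\sum_{I\text{ side of }\mathcal B}v_I\le C\log^2T\cdot v .$$

Without the indicator of $E_n$, the first inequality holds with $Cr/b$ in place of $C\log^2T$.

Since the stretch is regular, the Gaussian bounds have two consequences under the conditioning. The density of $(\bar X_s,\bar X_t)$ is at least $cr^{-2d}$ on $\mathcal B^*\times\mathcal B^*$, for $s\in J$ and $t\in J'$. Also, the law of the first four fifths has density at most $C$ with respect to the law of the free process with the same starting point. By (6), $E_n$ then fails with conditional probability $o(b/r)$. It follows that

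$$\mathbf EA_n\ge c\sum_{I\text{ side of }\mathcal B}v_I .$$

By the definition of the core, $\sum_n\mathbf EA_n\ge cKv$.

Apply the matrix Chernoff inequality on the quotient of $\mathcal P$ by the null space of $v$, with norm $v^{1/2}$. The dimension is polynomial in $T$, and $K/\log^2T\ge\log^2T$. So $\sum_nA_n\ge cKv/2$ with probability tending to one. Since $\sum_nA_n\le CQ/r^2$, we obtain

$$v(\varphi)\le CQ(\varphi)/r^2\qquad\text{for all }\varphi\in\mathcal P. \tag{7}$$

Now let $\mathcal B$ be as in the theorem, and let $\bar\varphi$ be the mean of $\varphi$ over $\mathcal B^*$. By (E1), $\bar X$ remains in $\mathcal B^*$ during a subinterval of $[0,T]$ of length $r^2/\log^2T$. Integrate $\bar\varphi^2\le2\varphi^2+2(\varphi-\bar\varphi)^2$ over this interval. By (E2),

$$\bar\varphi^2\,r^2/\log^2T\le2Q(\varphi)+Cr^2\log^2T\cdot v(\varphi).$$

The mean of $\varphi^2$ over $\mathcal B^*$ is at most $\bar\varphi^2+v(\varphi)$, so (7) gives (3). ∎

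**Proof of Theorem 3** First fix $M$. Let $\mathcal E$ be the set of $e\in\mathcal C(M)$ for which $\Phi$ has pattern $\mathcal H$ and, in case (ii), Assumption 1(b) holds. Write $e_z=e(z+\cdot)$.

Let $v_A$ agree with $v$ on $A$ and vanish elsewhere. Define

$$D_S\Phi(v;z)=\sum_{A\subset S}(-1)^{|S\setminus A|}\Phi(z+v_A),\qquad \Phi_S(v)=D_S\Phi(v;0).$$

Then $\Phi=\sum_S\Phi_S$. The function $\Phi_S$ depends only on $v^S$ and vanishes if one of these coordinates is zero. Hence

$$D_S\Phi(v;z)=\Phi_S(v)+\sum_{S'\supsetneq S}\Phi_{S'}(z+v_S)\qquad\text{if }z^S=0. \tag{8}$$

Call $S$ *active* if it is contained in a group. A function has pattern $\mathcal H$ exactly when $\Phi_S=0$ for all inactive $S$. Thus $\mathcal E$ is compact. It is also translation invariant, and $\Phi$ is Lipschitz uniformly over $\mathcal E$.

*Step 1: Invariant functions.* Let $e,\tilde e\in\mathcal E$ be Doob equivalent. Then $P_tu=u$, so $u(X_t)$ is a martingale. Thus $u$ solves the Dirichlet problem for the generator on every ball, and it is $C^2$ by Schauder theory. Computing the generator of the transformed process gives

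$$\tilde a=a,\qquad\tilde\nu-\nu=\nabla U,\qquad U=\log u.$$

In case (iii), every $\Phi_S(v)$ is therefore invariant.

In case (ii), the Gaussian bounds give $p_t(y,\cdot)\le Cp_{Ct}(y',\cdot)$ for $t\ge|y-y'|^2$. Integrating against $u_0=u-\inf u$ gives $u_0(y)\le Cu_0(y')$ for all $y,y'$. Hence $u_0=0$ and $\tilde e=e$. Again every $\Phi_S(v)$ is invariant.

In case (i), let $S_g$ be the group containing $g$, or $\emptyset$ if there is none. We claim that $\Phi_S(v)$ is invariant whenever $S\not\subset S_g$. The function $\partial_gU=\tilde\nu^g-\nu^g$ has pattern $\mathcal H$. The operator $D_S$ annihilates its term in $x^{S_g}$, and the other terms do not involve $x^g$. So $D_S\partial_gU(v;z)$ does not depend on $z^g$. With $\mathbf e_g$ the $g$-th unit vector, for every $L>0$,

$$L\,D_S\partial_gU(v;0)=\int_0^LD_S\partial_gU(v;s\mathbf e_g)\,ds=D_SU(v;L\mathbf e_g)-D_SU(v;0).$$

Since $S\ne\emptyset$ and $\nabla U$ is bounded, the right side is at most $C|v|$ in absolute value. Letting $L\to\infty$ proves the claim.

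*Step 2: Averaging over visits.* Call a function $F=F^e$ on $\mathbb R^d$ *learnable* if, for all $R$ and $\varepsilon$, some rule based on the sample either abstains or reports $\hat F$, with the following properties under every $e\in\mathcal E$.

- **(L1)** For all $T,\Delta$, the probability of reporting an $\hat F$ with $\sup_{|v|\le R}|\hat F-F|>\varepsilon$ is at most $\varepsilon$.
- **(L2)** On $\mathcal R$, the rule reports once $T$ is large enough and $\Delta$ small enough, with thresholds depending on the path.

Finite sums and translates of learnable functions are learnable. Numbers are regarded as constant functions. By using a finite grid, a uniformly Lipschitz function is learnable if each of its values is.

We prove the following. *Let $\theta$ be as in Theorem 1, let $G$ be learnable, let $S$ be active, and let $w\in\mathbb R^S$. Suppose $z\mapsto\theta(e_z)-G^e(z)$ is Lipschitz uniformly in $e$, and equals a number $\gamma(e)$ whenever $z^S=w$. Then $\gamma$ is learnable.*

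Take $\Psi$ and $t_1,\dots,t_m$ from Theorem 1. Choose $\Delta_0\le1$ so that, for $\Delta\le\Delta_0$, rounding the $t_l$ up to sampling times $s_l$ changes the mean of $\Psi$ by at most $\varepsilon$. Choose $\eta$ so that $|\theta(e_z)-G(z)-\gamma|\le\varepsilon$ when $|z^S-w|<\eta$.

Let $\tau_1<\tau_2<\cdots$ be the successive sampling times at which $|X^S-w|<\eta$, subject to being more than $t_m+1$ apart. Put

$$z_k=X_{\tau_k},\qquad Y_k=\Psi(X_{\tau_k+s_1}-z_k,\dots,X_{\tau_k+s_m}-z_k).$$

On $\{\tau_k<\infty\}$, the conditional mean of $Y_k$ given the past at $\tau_k$ is within $2\varepsilon$ of $\theta(e_{z_k})$. The centered $Y_k$, set to zero when $\tau_k=\infty$, are bounded martingale differences. Fix $N\ge4\|\Psi\|_\infty^2/\varepsilon^3$. The average of the first $N$ of them exceeds $\varepsilon$ in absolute value with probability at most $\varepsilon$.

Let $R'$ be the least positive integer with $\max_{k\le N}|z_k|\le R'$. Obtain $\hat G$ from the *whole* sample, using the rule for $G$ with radius $R'$ and tolerance $\varepsilon2^{-R'}$. Report

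$$\hat\gamma=\frac1N\sum_{k=1}^N\big(Y_k-\hat G(z_k)\big).$$

Abstain if $\Delta>\Delta_0$, if $Y_N$ is not observed by time $T$, or if the rule for $G$ abstains. A union bound over all values of $R'$ shows that an error larger than $5\varepsilon$ is reported with probability at most $2\varepsilon$. No independence between $\hat G$ and the $Y_k$ is needed. This gives (L1).

On $\mathcal R$, the path satisfies $|X^S-w|<\eta$ throughout $N$ time intervals separated by more than $t_m+1$. Once $\Delta$ is smaller than their lengths, $\tau_N$ is no later than the end of the last one. So $R'$ takes only finitely many values, and for each of them the rule for $G$ eventually reports. This gives (L2).

*Step 3: Induction.* Proceed downward on $|S|$. In cases (ii) and (iii) consider all active $S$, and in case (i) those not contained in $S_g$. By Step 1 and (8), Step 2 applies with

$$\theta(e)=\Phi^e_S(v),\qquad w=0,\qquad G(z)=\sum_{S'\supsetneq S}\Phi_{S'}(z+v_S),\qquad\gamma=\Phi_S(v).$$

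Hence all these $\Phi_S$ are learnable. In cases (ii) and (iii), so is $\Phi$.

In case (i), we now know that $G=\sum_{S\not\subset S_g}\Phi_S$ is learnable, and $\Phi-G$ depends only on $x^{S_g}$. The function

$$\theta(e)=\nu^g(0)=\sum_j(a^{-1})_{gj}(0)\,\mu^j(0)$$

has the form required by Theorem 1, because $a$ is invariant. Step 2, with $S=S_g$ and arbitrary $w$, shows that every value of $\Phi-G$ is learnable. So $\Phi$ is learnable.

*Step 4: Unknown $M$.* For each integer $n\le T$, run the rule for $\Phi$ with $M=R=n$ and $\varepsilon=2^{-n}$. Let $\hat\Phi$ be the report with the largest $n$, or zero if there is none. Let $J$ be an integer at least as large as the true $M$. For $T\ge J$, the probability that $\mathcal R$ occurs and the error on $\{|x|\le J\}$ exceeds $2^{-J}$ is at most

$$P(\mathcal R,\ \text{rule }J\text{ abstains})+\sum_{n\ge J}2^{-n}.$$

The first term tends to zero by (L2), and $J$ is arbitrary.

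*Step 5: Recurrence under Gaussian bounds.* Let $A_t$ be the time that $X^S$ spends in a fixed ball up to $t$. If $|S|\ge3$, then $\mathbf EA_\infty<\infty$. If $|S|$ is $1$ or $2$, let $\lambda(t)$ be $\sqrt t$ or $\log t$ respectively. For every $z$ and all $t\ge t(z)$, we have $\mathbf E_zA_t\ge c\lambda(t)$ and $\mathbf E_zA_t^2\le C\lambda(t)^2$, with constants depending on the ball but not on $z$. The Paley–Zygmund inequality gives $\inf_zP_z(A_\infty=\infty)>0$. By the Markov property and Lévy's zero-one law, $A_\infty=\infty$ almost surely. Apply this to a countable base of balls. ∎

**Proof of Theorem 4** There are a group $S$, a ball $O\subset\mathbb R^S$ and $L<\infty$ such that

$$E=\Big\{\int_0^\infty\mathbf 1\{X^S_t\in O\}\,dt<L\Big\}$$

has positive probability. Let $\tilde\nu^g=\nu^g+\psi(x^S)$, where $\psi\ne0$ is smooth and supported in $O$. Keep $a$ and the other components of $\nu$, and put $\tilde\mu=a\tilde\nu$.

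Stop the process when the occupation time of $O$ reaches $L$. The martingale in the Girsanov exponent of the stopped process has quadratic variation at most $M\|\psi\|_\infty^2L$ over the infinite horizon. The two laws of the stopped process are therefore equivalent. On $E$ the process is never stopped, so the two laws of the entire path are equivalent on $E$. An estimator that converges in probability on $E$ then has the same limit under both. ∎

**Proof of Theorem 5** Take $x=0$. Write

$$\rho=h_*^\beta,\qquad Z_t=X^g_t-X^g_0-\int_0^t\mu^g(X_s)\,ds.$$

Note that $T\rho^2=\sqrt T/h_*$ and $h^\beta\le\rho\le(h\sqrt T)^{-1/2}$. The factor $\omega$ dominates every $\mathcal L$ and is $T^{o(1)}$. All bounds below depend only on the constants of the model, which gives the asserted uniformity.

*Step 1: The pilot.* Let $\pi_j$ be the $L^2(dy)$ projection of $f_j$ on the polynomials of degree at most $\ell$, taken on each fine interval. Put $\zeta_j=f_j-\pi_j$ and $\delta_j=\hat f_j-\pi_j$, and write $\pi,\zeta,\delta$ for the sums over $j$. Then $\|\zeta_j\|_\infty\le Cb^\beta$. We show that, with probability tending to one,

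$$Q(\delta)\le\mathcal L\,r^2(\rho/\omega)^2. \tag{9}$$

For large $T$, $\pi$ is a candidate in the minimization. Therefore

$$\tfrac12Q(\delta)\le\int\delta(\bar X)\,dZ+\int(\delta\zeta)(\bar X)\,dt+\int\delta(\bar X)\big(\mu^g(X)-\mu^g(\bar X)\big)dt. \tag{10}$$

By (E1), the last term is at most $\mathcal LQ(\delta)^{1/2}$. Also by (E1), we may set each $\delta_j$ to zero on the fine intervals outside $[-\sqrt T\log T,\sqrt T\log T]$. Then $\delta$ has $D\le\mathcal L\sqrt T/b$ Legendre coefficients, each of order at most $\log T$. A grid of mesh $T^{-3}$ in these coefficients has at most $e^{\mathcal LD}$ points.

For fixed $\varphi$, the exponential martingale inequality gives $\int\varphi(\bar X)dZ\le Q(\varphi)/8+Cy$ with probability at least $1-e^{-y}$. With probability tending to one, the integral of each basis function against $dZ$ is at most $T$ in absolute value. A union bound over the grid thus bounds the first term of (10) by $Q(\delta)/8+\mathcal LD$.

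For the middle term we use the oscillation of $\zeta$. Let $\tau=\Delta\lceil b/\Delta\rceil$. Suppose a bounded $\psi$ integrates to zero over each set of a partition of $\mathbb R^d$ into sets of diameter at most $Cb$. By (4) and the lower Gaussian bound, there is a fixed integer $A$ such that

$$|P_\tau\psi|\le\vartheta\,P_{A\tau}|\psi|,\qquad\vartheta=Cb^{\alpha/2}. \tag{11}$$

This applies to $\psi=\varphi\zeta$ for bounded $\varphi\in\mathcal P$. Indeed, on a product of fine intervals, $\varphi_i\zeta_j$ integrates to zero both for $i=j$ and for $i\ne j$.

Next, for bounded $\psi$, $u\in\{\tau,A\tau\}$ and $y\ge1$,

$$P\Big(\Big|\int_0^T(\psi-P_u\psi)(\bar X_t)\,dt\Big|>C\|\psi\|_\infty\sqrt{Tuy}\Big)\le2e^{-y}. \tag{12}$$

To see this, replace $\psi(\bar X_t)$ by $\psi(\bar X_{t+u})$, at a cost of $2u\|\psi\|_\infty$. Split the sampling times into their $u/\Delta$ classes modulo $u$. The integral becomes an average of martingales, each with at most $T/u+1$ increments bounded by $2u\|\psi\|_\infty$. Hoeffding's bound on their moment generating functions and Jensen's inequality give (12).

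Apply (12) to $\varphi\zeta$ and to $|\varphi|$, for all $\varphi$ in the grid, and use (11). This yields

$$\int(\delta\zeta)(\bar X)\,dt\le C\vartheta b^\beta\sqrt{TQ(\delta)}+\mathcal Lb^\beta\sqrt{T\tau D}.$$

Hence

$$Q(\delta)\le\mathcal L\big(D+\vartheta^2Tb^{2\beta}+b^\beta\sqrt{T\tau D}\big).$$

Here $D\le\mathcal LT\rho^2\omega^{-4}$ and $Tb^{2\beta}\le T\rho^2\omega^{8\beta}$, while $\vartheta$ and $\tau$ are at most $T^{-c}$. So $Q(\delta)\le\mathcal LT\rho^2\omega^{-4}$, which gives (9).

*Step 2: Returns of one coordinate.* The following holds for any integer $r\ge1$, with stretches defined accordingly. *For each $\varepsilon>0$ there is an integer $C_\varepsilon$ with this property. If $\lambda\ge1$ and $X^j$ starts within $\lambda r$ of an interval $I$ of length $r$, then with probability at least $1-\varepsilon$, at least $\lambda$ of the first $C_\varepsilon\lambda^2$ stretches are regular and begin with $X^j\in I$.*

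Suppose the start is within $nr$ of $I$, and count such stretches with index in $[n^2,2n^2)$. By the Gaussian bounds and (6), the count has mean at least $cn$ and second moment at most $Cn^2$. It therefore exceeds $c_0n$ with probability at least $p_0$, for constants $c_0,p_0\in(0,1)$.

Run $J$ such trials in succession, with $n=L^k\lceil\lambda/c_0\rceil$ for $k=0,\dots,J-1$, where $L\ge2$ is an integer. The starting condition of a given trial fails with probability at most $Ce^{-L^2/C}$. So all trials fail with probability at most $(1-p_0)^J+CJe^{-L^2/C}$. Choose $J$ and then $L$.

*Step 3: Trimming discards little.* Fix $j$. Let $(D_0,v)$ be either $(\Delta,h)$ or $(r^2,r)$. Let $\Lambda$ be the measure that puts mass $D_0/v$ on each time $kD_0$ with $|X^j_{kD_0}|\le v$. For a cell $I$ on an axis $i\ne j$, let $\Lambda_I$ be its restriction to the times with $X^i\in I$. The Gaussian bounds give, for every $z$ and $t\ge r^2$,

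$$\mathbf E_z\Lambda[0,t)\le C\sqrt t,\qquad \mathbf E_z\Lambda_I[0,t)\le Cr\log(2+t/r^2). \tag{13}$$

They also give $\mathbf E_z\Lambda_I[0,T)\ge cr\log\omega$ when $|z^j|\le v$ and $z^i\in I$. Let $T_I$ be the first time charged by $\Lambda_I$. The Markov property at $T_I$, together with $\sum_I\mathbf E\Lambda_I[0,2T)\le C\sqrt T$, yields

$$\sum_IP(T_I<T)\le\frac{C\sqrt T}{r\log\omega}. \tag{14}$$

Let $\lambda=\lceil\log^9T\rceil$. Call a cell *light* at time $t$ if it is a side of fewer than $\lambda$ regular stretches completed by $t$. By Step 2, applied from the first multiple of $r^2$ after $T_I$, the cell $I$ is still light at $T_I+(C_\varepsilon\lambda^2+2)r^2$ with conditional probability at most $2\varepsilon$ for large $T$. Use (13) before and after this time, and then (14). The expected $\Lambda$-mass of the times before $T$ at which some $X^i$, $i\ne j$, is in a light cell is at most

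$$C\sqrt T\left(\frac{\log(C_\varepsilon\lambda^2+4)}{\log\omega}+\varepsilon\right).$$

Since $\varepsilon$ is arbitrary, this mass is $o_p(\sqrt T)$.

Call a cell *exceptional* if at some time up to $T$ it is neither light nor in the core. Call a regular stretch completed by $T$ *unresolved* if, on its completion, not all its sides are in the core. By (E1), the number $n_0$ of visited cells is at most $C\omega\log T$.

There are fewer than $Kn_0$ unresolved stretches. Suppose otherwise. Repeatedly delete a cell that is a side of fewer than $K$ remaining unresolved stretches, together with those stretches. A nonempty family of stretches survives. When its last member is completed, all sides of the family are in the core, which is a contradiction.

Since the core increases with time, each exceptional cell is a side of at least $\lambda$ unresolved stretches. So there are at most $dKn_0/\lambda$ exceptional cells. By (6) and (13), with probability tending to one, every cell has $\Lambda_I[0,T)\le Cr\log^3T$. The exceptional cells thus carry mass at most $C\sqrt T\log^8T/\lambda=o(\sqrt T)$. We have shown that

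$$\Lambda\{t<T:\text{ some }X^i_t,\ i\ne j,\text{ is in a cell outside the core at }t\}=o_p(\sqrt T). \tag{15}$$

It remains to consider the central cell $I_j$ of axis $j$. By Step 2, with probability at least $1-\varepsilon$, it is a side of at least $c_\varepsilon\omega$ regular stretches completed by $\varepsilon T$. By (15) with $(D_0,v)=(r^2,r)$, all but $o_p(\omega)$ of these have their other sides in the core. By maximality of the core, $I_j$ belongs to it from time $\varepsilon T$ on, with probability at least $1-\varepsilon-o(1)$.

From now on $\Lambda^j$ denotes the measure with $(D_0,v)=(\Delta,h)$, restricted to $[0,T)$. Since $\mathbf E\Lambda^j[0,\varepsilon T)\le C\sqrt{\varepsilon T}$, we conclude that

$$\Lambda^j\{t:\chi_t=0\}=o_p(\sqrt T). \tag{16}$$

Moreover, all central cells are in the core at time $T$ with probability tending to one.

*Step 4: The weights.* Let $W_j^\circ$ and $w_j^\circ$ be the quantities with $\chi\equiv1$. Let $W^\circ_{j,n}$ be the contribution of $[n,n+1)$ to $W_j^\circ$, and put $\overline W_j=\sum_n\mathbf E[W^\circ_{j,n}\mid X_n]$. By (6),

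$$\sum_n\mathbf E\,\Lambda^j[n,n+1)^2\le C\sqrt T. \tag{17}$$

Hence $W_j^\circ-\overline W_j=O_p(T^{1/4})$. The lower Gaussian bound gives $\mathbf E[W^\circ_{j,n}\mid X_n]\ge cI$ when $|X^j_n|\le\frac12$. Step 2 with $r=1$ and (13) now show that $W_j^\circ/\sqrt T$ and its inverse are $O_p(1)$. By (16), $W_j-W_j^\circ=o_p(\sqrt T)$. Consequently

$$|w_{j,t}|\le O_p(1)\frac{\mathbf 1\{|\bar X^j_t|\le h\}}{h\sqrt T},\qquad\int|w_j|\,dt=O_p(1),\qquad\int|w_j-w_j^\circ|\,dt=o_p(1). \tag{18}$$

With probability tending to one, both sets of weights reproduce polynomials of degree at most $\ell$. In particular $\int w_j\,dt=1$.

*Step 5: The oracle property.* With $w=\sum_jw_j$,

$$\hat\mu^g(0)-\mu^g(0)=\Gamma_T+\int w\,dZ+\int w\big(\mu^g(X)-\mu^g(\bar X)\big)dt+\sum_j\sum_{i\ne j}\int w_j\,(\zeta_i-\delta_i)(\bar X^i)\,dt. \tag{19}$$

The error of the oracle consists of the first three terms, computed with $w_j^\circ$.

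Taylor's formula and (18) give $\Gamma_T=O_p(h^\beta)$, and show that it differs from its oracle counterpart by $o_p(h^\beta)$. The third term is $O_p(T^{-1/2}\log T)=o_p(\rho)$ for both estimators. Define the stacked vector

$$V=(h\sqrt T)^{-1/2}\Big(\int_0^T(\kappa q)(\bar X^j_t/h)\,dZ_t\Big)_{j\le d}=O_p(1).$$

The process $\chi$ is an adapted step process. By (16) and Lenglart's inequality, inserting it in the integrand changes $V$ by $o_p(1)$. Let $\mathbf v$ stack the vectors $\sqrt T\,\overline W_j^{-1}q(0)$. Then

$$(h\sqrt T)^{1/2}\int w\,dZ=\mathbf v'V+o_p(1), \tag{20}$$

and the same holds for the oracle. It remains to show that the last sum in (19) is $o_p(\rho)$.

Consider $\delta$ first. Let $\bar\delta_i(I)$ be the mean of $\delta_i$ over the cell $I$. On a box, the constant function and the centered components are orthogonal. So Theorem 2 and (9) give, for every visited box with sides $J_1,\dots,J_d$ in the core,

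$$\Big|\sum_i\bar\delta_i(J_i)\Big|\le\mathcal L\rho/\omega,\qquad\frac1r\int_{J_i}|\delta_i-\bar\delta_i(J_i)|\le\mathcal L\rho/\omega. \tag{21}$$

If $w_{j,t}\ne0$, then $\bar X_t$ lies in such a box with $J_j=I_j$, and

$$\sum_{i\ne j}\delta_i(\bar X^i_t)=-\bar\delta_j(I_j)+\sum_i\bar\delta_i(J_i)+\sum_{i\ne j}\big(\delta_i(\bar X^i_t)-\bar\delta_i(J_i)\big).$$

Integrate against $w_j$ and sum over $j$. The three terms are bounded as follows.

- The first gives $-\sum_j\bar\delta_j(I_j)$. The central box contains $X_0$, so (21) applies.
- The second is $O_p(\mathcal L\rho/\omega)$ by (18) and (21).
- For the third, use (E3) and the inequality $\sup|\psi|\le Cb^{-1}\int|\psi|$ for polynomials on a fine interval. Each cell contributes $O_p(1)\,\mathcal L(r/\sqrt T)\rho/\omega$, with a common $O_p(1)$ factor, and there are at most $\mathcal L\omega$ cells.

The total is $O_p(\mathcal L\rho/\omega)=o_p(\rho)$.

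Now consider $\zeta_i$. The value of $\chi_t$ is constant while $t$ is in a given stretch and $\bar X_t$ is in a given box. By (E1), only a deterministic set of $T^{o(1)}$ such pairs matters. For one pair, let $\psi$ be an entry of

$$h^{-1}(\kappa q)(y^j/h)\,\zeta_i(y^i)\,\mathbf 1_{\text{box}}(y),$$

and let $Y$ be the integral of $\psi(\bar X_t)$ over the part of the stretch in $[0,T]$. Since $i\ne j$, $\psi$ integrates to zero over each product of fine intervals, so (11) applies.

The upper Gaussian bound gives $P_s|\psi|\le Cb^\beta s^{-1/2}$ for $s>0$. By (11), $|P_s\psi|\le C\vartheta b^\beta s^{-1/2}$ for $s\ge\tau$. Expanding the square and using the Markov property,

$$\mathbf EY^2\le Cb^\beta\sqrt T\cdot b^\beta\big(\Delta/h+\sqrt\tau+\vartheta\sqrt T\big)\le C\vartheta\,b^{2\beta}T.$$

Sum $|Y|$ over the pairs and multiply by $\|W_j^{-1}\|=O_p(T^{-1/2})$. The result is $O_p(T^{o(1)}\vartheta^{1/2}b^\beta)=o_p(\rho)$. This proves the oracle property.

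*Step 6: Normality.* Write $V=\sum_n\xi_n$, where $\xi_n$ is the contribution of $[n,n+1)$. By the Burkholder–Davis–Gundy inequality and (17),

$$\sum_n\mathbf E|\xi_n|^4\le CT^{-1/2}. \tag{22}$$

Let $\mathcal G=\sigma(X_0,X_1,\dots,X_T)$. Given $\mathcal G$, the $\xi_n$ are independent, with means $m_n=\mathbf E[\xi_n\mid X_n,X_{n+1}]$. We show that these means are negligible.

Let $\phi(X_n,X_{n+1})$ be the sign of an entry of $m_n$. By Itô's formula and (5), it equals its conditional mean given $X_n$ plus a stochastic integral over $[n,n+1]$ whose integrand is at most $C(n+1-t)^{-1/2}$. Taking its covariance with the same entry of $\xi_n$,

$$\mathbf E|m_n|\le\frac{C}{(h\sqrt T)^{1/2}}\sum_j\int_n^{n+1}\frac{P(|\bar X^j_t|\le h)}{\sqrt{n+1-t}}\,dt\le\frac{Ch}{(h\sqrt T)^{1/2}\sqrt{n+1}}.$$

Hence $\sum_n\mathbf E|m_n|\le C(h\sqrt T)^{1/2}$. By Hölder's inequality and (22),

$$\sum_n\mathbf E|m_n|^2\le\Big(\sum_n\mathbf E|m_n|\Big)^{2/3}\Big(\sum_n\mathbf E|m_n|^4\Big)^{1/3}\le Ch^{1/3}\to0.$$

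The $m_n$ are martingale differences, so $\sum_nm_n=o_p(1)$. By (22), the matrices $\sum_n\mathbf E[\xi_n\xi_n'\mid\mathcal G]$, $\sum_n\xi_n\xi_n'$ and the quadratic variation $\langle V\rangle$ differ by $o_p(1)$. The conditional covariance of $V$ given $\mathcal G$ is thus $\langle V\rangle+o_p(1)$.

By (16) and Step 4,

$$\mathbf v'\langle V\rangle\mathbf v=h\sqrt T\int w_t^2\,a_{gg}(X_t)\,dt+o_p(1),$$

and this quantity is $O_p(1)$. It is also bounded away from zero in probability. Indeed, $1=(\int w_j\,dt)^2\le h\Lambda^j[0,T)\int w_j^2\,dt$. For $i\ne j$, (18) and the occupation bound for rectangles give

$$h\sqrt T\int|w_iw_j|\,dt=O_p\big(h\log T/\sqrt T\big).$$

The vector $\mathbf v$ is $\mathcal G$-measurable and $O_p(1)$. Lyapunov's theorem, applied conditionally on $\mathcal G$ with (22), now gives

$$\frac{\mathbf v'V}{(\mathbf v'\langle V\rangle\mathbf v)^{1/2}}\Rightarrow N(0,1).$$

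Finally, a squared increment of $X^g$ differs from the corresponding integral of $a_{gg}$ by a martingale difference with conditional variance $O(\Delta^2)$, plus a term with conditional absolute mean $O(\Delta^{3/2})$. The expected number of sampling times with $\min_j|X^j|\le h$ is $O(h\sqrt T/\Delta)$. Factoring out the matrices $W_j^{-1}$, we obtain

$$h\sqrt T\,\hat s_T^2=\mathbf v'\langle V\rangle\mathbf v+o_p(1).$$

Together with (19) and (20), this completes the proof. ∎

**Proof of Theorem 6** Take $x=0$ and $j\in S\setminus\{g\}$. Let $\phi_0$ be smooth and compactly supported on $\mathbb R^S$, with $\partial_j\phi_0(0)=1$. Put

$$h=\rho_n(T)^{1/\beta},\qquad\phi(y)=c_1h^{\beta+1}\phi_0(y^S/h).$$

Compare Brownian motion with the diffusion that has $a=I$, $\mu^g=\partial_j\phi$, $\mu^j=-\partial_g\phi$, and all other components of the drift zero. Its generator is $\frac12\operatorname{div}(A\nabla)$, where $A-I$ is antisymmetric with nonzero entries $\pm2\phi$. For small $c_1$, both models therefore belong to the class in the theorem. Their values of $\mu^g(0)$ differ by $c_1\rho_n(T)$.

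By Girsanov's theorem, the Kullback–Leibler divergence of the Brownian law from the other is $\frac12\mathbf E\int_0^T|\mu(X_t)|^2dt$, computed under Brownian motion. It is at most $Ch^{2\beta+1}\sqrt T$ for $n=1$, at most $Ch^{2\beta+2}\log T$ for $n=2$, and at most $C$ for $n\ge3$. In each case it is bounded. The two error probabilities of any test thus have a sum bounded away from zero. Apply this to the test which selects the model whose value of $\mu^g(0)$ is nearer to $\tilde\mu$. ∎
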